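# A Short Proof of Incremental Polynomial Time Frequent Connected Subgraph Mining in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Ramon proved that the frequent connected subgraphs of a database of labeled graphs can be listed in incremental polynomial time if the treewidth of these graphs is bounded by a constant. We give a short proof of their theorem which needs neither pattern refinement nor a subgraph isomorphism algorithm. Our algorithm takes unions of subgraphs along a tree-decomposition and keeps only representatives composed of a few patterns already printed. A direct count shows that few subgraphs are kept, and an exchange argument shows that a smallest missing pattern always appears among the unions. With one added test, the argument also gives the known analogue for induced subgraphs.

## 1 Introduction

Finding the connected graphs that occur in many members of a graph database is a central problem of graph mining, known as *frequent connected subgraph mining* (FCSM); see [12] for a survey. On unrestricted databases it has no output polynomial algorithm unless P = NP [6]. Horváth and Ramon [8,9] showed that it can be solved in *incremental polynomial time* when the graphs in the database have *bounded treewidth*, although subgraph isomorphism is NP-complete for such graphs [11].

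Their proof generates candidate patterns level by level and tests each of them with a modification of the dynamic program of Hajiaghayi and Nishimura [5]. This program has separate correctness lemmas for three types of nodes, and it may have exponentially many states. Horváth and Ramon therefore prove that all but polynomially many states of a candidate are equivalent to states of earlier patterns [8, Lemma 5], and they adapt the recurrences to tables shared between patterns. The same scheme was later carried over to induced subgraphs, using different combinatorial arguments [7]. We know of no earlier proof that departs from it.

In this paper we work with subgraphs of the database graphs instead of states of a candidate pattern. Partial results are then combined by plain union, under one rule for all nodes, and everything constructed visibly occurs in the database. New patterns arise as unions of old pieces, so they need not be proposed and tested. Only the output is remembered from one round to the next, and no analysis of redundant states is required. We use two classical results of Bodlaender, both also needed in [8]: for bounded treewidth, tree-decompositions can be computed [3] and *isomorphism* can be decided [2] in polynomial time.

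Several ideas are inherited. Comparing pieces by isomorphisms that fix a bag, combining stored pieces in pairs, and paying for tables with earlier output all come from [8]. Isomorphic partial solutions are also identified by Bodlaender, Nederlof, and van der Zanden [4]. Keeping one optimal subgraph per equivalence class goes back at least to Bern, Lawler, and Wong [1], and breaking ties with powers of two is folklore. Minimal missing patterns are familiar from the theory of levelwise search [10].

Section 2 fixes the terminology. Section 3 reduces the mining problem to computing certain lists of subgraphs. Section 4 constructs these lists and derives the theorem. Section 5 contains some closing remarks.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple, and undirected, with a natural number as label on each vertex and edge. Subgraphs inherit their labels. We write $G[X]$ for the subgraph of $G$ induced by $X\subseteq V(G)$. The empty graph is a subgraph of every graph and has no components; connected graphs are nonempty. Unions and intersections of subgraphs of $G$ are taken on their vertex sets and edge sets.

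**Isomorphism and Copies.** Isomorphisms preserve all labels. A *copy* of $H$ in $G$ is a subgraph of $G$ isomorphic to $H$. Different copies are different objects. The letter $\mathcal F$, however, always denotes a set of connected graphs taken up to isomorphism, so $H\in\mathcal F$ means that $H$ is isomorphic to a member of $\mathcal F$.

**Treewidth.** A *tree-decomposition* of $G$ is a rooted tree with a *bag* $X_z\subseteq V(G)$ at each node $z$, such that every edge lies in some bag and, for every vertex, the nodes whose bags contain it form a nonempty subtree. The *treewidth* of $G$ is at most $k$ if some tree-decomposition has only bags of at most $k+1$ vertices. This property passes to subgraphs. Throughout the paper, $k$ is a constant.

Let $G_{[z]}$ be the subgraph of $G$ induced by the union of the bags at or below $z$. If $u\in V(G_{[z]})\setminus X_z$, then all bags containing $u$ are at or below a single child $y$ of $z$. Hence $u$ and all edges at $u$ belong to $G_{[y]}$. This gives two standard properties:

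- **(T1)** $G_{[z]}$ is the union of $G[X_z]$ and the graphs $G_{[y]}$ for the children $y$ of $z$.
- **(T2)** An edge of $G$ that is not in $G_{[z]}$ has no endpoint in $V(G_{[z]})\setminus X_z$.

The following are the only results we use without proof.

**Fact 1 ([3]).** *For a graph of treewidth at most $k$, a tree-decomposition with bags of at most $k+1$ vertices can be computed in linear time.*

We may assume that each node has at most two children, since a node with more can be replaced by a binary tree of nodes with the same bag.

**Fact 2 ([2]).** *Isomorphism of graphs of treewidth at most $k$ can be decided in polynomial time.*

The labeled case of Fact 2 reduces to the unlabeled one in the usual way. Renumber the labels occurring in the two graphs as $1,2,\dots$ and subdivide every edge. Attach $2i$ leaves to each original vertex of label $i$, and $2i+1$ leaves to each vertex subdividing an edge of label $i$. The result has treewidth at most $\max(k,2)$. It determines the labeled graph, because the added leaves are its only vertices of degree one.

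## 3 Mining Frequent Connected Subgraphs

Let $DB$ be a multiset of graphs, called *transactions*, and let $t$ be a positive integer. A graph is *frequent* if at least $t$ transactions contain a copy of it.

> THE FCSM PROBLEM: *Given $DB$ and $t$, print each frequent connected graph exactly once up to isomorphism.*

An algorithm for this problem runs in *incremental polynomial time* if, at the start and after each output, the time until the next output or termination is polynomial in the total size of the input and of the graphs printed so far.

Algorithm 1 prints one graph per round. It relies on a subroutine that returns a list $L(G,\mathcal F)$ of subgraphs of a transaction $G$, where $\mathcal F$ is the set of graphs already printed.

**Algorithm 1.** MINING

**Require:** a database $DB$ of graphs of treewidth at most $k$ and an integer $t>0$
**Ensure:** the frequent connected graphs are printed

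1. Set $\mathcal F:=\emptyset$.
2. Compute $L(G,\mathcal F)$ for every $G$ in $DB$.
3. Look for a connected graph $H\notin\mathcal F$ that has a copy in at least $t$ of these lists. If there is none, stop.
4. Print $H$, add it to $\mathcal F$, and go to step 2.

**Proposition 1.** *For transactions of treewidth at most $k$, Algorithm 1 solves the FCSM problem in incremental polynomial time, provided that*

- *(i) $L(G,\mathcal F)$ is computed in time polynomial in the sizes of $G$ and $\mathcal F$, and*
- *(ii) whenever a connected graph $H$ has a copy in $G$ and all proper connected subgraphs of $H$ are in $\mathcal F$, the list $L(G,\mathcal F)$ contains a copy of $H$.*

*Proof.* The lists consist of subgraphs of their transactions, so every printed graph is frequent. No graph is printed twice. If some frequent connected graph is missing from $\mathcal F$, take one, $H$, with $|V(H)|+|E(H)|$ minimum. Its proper connected subgraphs are frequent and smaller, so they are in $\mathcal F$. By (ii), $H$ qualifies in step 3. Thus the algorithm stops exactly when all frequent connected graphs have been printed.

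Step 3 only requires comparing the members of the lists with each other and with those of $\mathcal F$. By (i) and Fact 2, each round therefore takes time polynomial in the sizes of $DB$ and $\mathcal F$. $\square$

## 4 Mining in Graphs of Bounded Treewidth

It remains to construct the lists. Fix a graph $G$ with $n$ vertices and a finite set $\mathcal F$ of connected graphs, all of these graphs having treewidth at most $k$. Fix also a tree-decomposition of $G$ from Fact 1, with at most two children per node.

### 4.1 Representative Subgraphs

We need three definitions.

- A subgraph of $G$ is *admissible* if it has at most $k+1$ components and each of them is in $\mathcal F$. In particular, the empty graph is admissible.
- Two subgraphs of $G_{[z]}$ are *$z$-equivalent* if they contain the same vertices of $X_z$ and some isomorphism between them fixes each of these vertices.
- Give the vertices and edges of $G$ the distinct weights $1,2,4,\dots$ in any order. The *weight* $w(A)$ of a subgraph $A$ is the total weight of its vertices and edges. Different subgraphs have different weights.

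Algorithm 2 computes two sets $R_z\subseteq C_z$ of subgraphs of $G_{[z]}$ for each node $z$. Only $R_z$ is passed to the parent, but all of $C_z$ goes into the list.

**Algorithm 2.** THE LIST $L(G,\mathcal F)$

**Require:** $G$, its tree-decomposition, and $\mathcal F$
**Ensure:** a list of subgraphs of $G$

1. For each node $z$, children before parents:
   - (a) Let $C_z$ be the set of all unions of a subgraph of $G[X_z]$ with one member of $R_y$ for each child $y$ of $z$.
   - (b) Let $R_z$ consist of the admissible members of $C_z$ that are not $z$-equivalent to a lighter member of $C_z$.
2. Return $L(G,\mathcal F):=\bigcup_z C_z$.

The next two lemmas establish conditions (i) and (ii) of Proposition 1.

**Lemma 1.** *Each $R_z$ has at most $M=\big((|\mathcal F|+1)(n+1)\big)^{k+1}$ members, and Algorithm 2 runs in time polynomial in the sizes of $G$ and $\mathcal F$.*

*Proof.* The admissible subgraphs fall into at most $(|\mathcal F|+1)^{k+1}$ isomorphism classes. Take a graph $K$ from one class. For each $A\in R_z$ in this class, choose an isomorphism $f_A\colon A\to K$, and record for each $x\in X_z$ either the vertex $f_A(x)$ or the fact that $x\notin V(A)$. There are at most $(n+1)^{k+1}$ possible records. If $A$ and $B$ have the same record, then $f_B^{-1}\circ f_A$ shows that they are $z$-equivalent, so $A=B$ by step (b). Hence $|R_z|\le M$.

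The graph $G[X_z]$ has a bounded number of subgraphs, so step (a) forms $O(M^2)$ unions. Fact 2 lets us test admissibility in polynomial time. It does the same for $z$-equivalence, once each vertex of $X_z$ is given a new label of its own. Finally, weights have at most $|V(G)|+|E(G)|$ bits. $\square$

**Lemma 2.** *Let $H$ be a connected graph that has a copy in $G$ and whose proper connected subgraphs are all in $\mathcal F$. Then the lightest copy $J$ of $H$ in $G$ belongs to some $C_z$.*

*Proof.* Suppose that it does not, and put $J_z=J\cap G_{[z]}$. We show by induction from the leaves that $J_z\in R_z$ for every node $z$. At the root $r$ this gives $J=J_r\in R_r\subseteq C_r$, a contradiction. So assume that $J_y\in R_y$ for every child $y$ of $z$. There are three things to check.

*$J_z$ is in $C_z$.* By (T1), $J_z$ is the union of $J\cap G[X_z]$ and the graphs $J_y$, so it is formed in step (a). By our supposition, it follows that $J_z\ne J$.

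*$J_z$ is admissible.* Each component $D$ of $J_z$ is a proper connected subgraph of $J$, so $D\in\mathcal F$. Since $J$ is connected, some edge of $J$ that is not in $D$ has an endpoint $u$ in $D$. This edge is not in $G_{[z]}$, because $D$ is a component of $J_z$. Thus $u\in X_z$ by (T2). Every component of $J_z$ therefore meets $X_z$, and there are at most $k+1$ of them.

*$J_z$ is not $z$-equivalent to a lighter member of $C_z$.* Let $A\in C_z$ be $z$-equivalent to $J_z$ by an isomorphism $\varphi\colon J_z\to A$. Extend $\varphi$ by the identity to the vertices of $J$ outside $G_{[z]}$. The extension is injective because $A$ lies in $G_{[z]}$. By (T2), it fixes both endpoints of every edge of $J$ that is not in $G_{[z]}$. Hence it maps $J$ isomorphically onto a subgraph $J'$ of $G$, which consists of $A$ together with the vertices and edges of $J$ not in $G_{[z]}$. As $J$ is the lightest copy of $H$,

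$$w(J)\le w(J')=w(J)-w(J_z)+w(A),$$

that is, $w(J_z)\le w(A)$.

Step (b) therefore puts $J_z$ into $R_z$. $\square$

### 4.2 The Main Result

Proposition 1 and Lemmas 1 and 2 together prove the theorem of Horváth and Ramon [8, Theorem 4].

**Theorem 1.** *For every constant $k$, the FCSM problem for labeled transactions of treewidth at most $k$ is solvable in incremental polynomial time.*

The argument also yields the result of Horváth, Otaki, and Ramon [7].

**Theorem 2.** *For every constant $k$ and labeled transactions of treewidth at most $k$, the connected graphs that have an induced copy in at least $t$ transactions can be listed in incremental polynomial time.*

*Proof.* In step (a), discard the unions that are not induced subgraphs of $G$. In Section 3 and Lemma 2, read "induced subgraph" for "subgraph" and "induced copy" for "copy". The proofs of Proposition 1 and Lemma 1 are unchanged.

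In Lemma 2, $J_z$ is induced in $G$, so it is not discarded, and its components are induced in $J$. It remains to see that $J'$ is induced in $G$. Let $e$ be an edge of $G$ with both endpoints in $J'$. If $e$ is in $G_{[z]}$, it belongs to the induced subgraph $A$. Otherwise, by (T2), its endpoints lie outside $V(G_{[z]})\setminus X_z$, where $J$ and $J'$ have the same vertices, so $e$ is an edge of $J$ not in $G_{[z]}$. In both cases $e$ belongs to $J'$. $\square$

## 5 Concluding Remarks

The proof shows why the hardness of subgraph isomorphism does no harm here. A bag cuts off from a copy of a smallest missing pattern either the whole copy or at most $k+1$ connected pieces, all of which have been printed already. The number of ways in which such pieces can sit on the bag is polynomial in the size of the input and the output so far.

We have aimed at a short argument and not at a small exponent. Our bound on the tables has degree $k+1$ in the number of printed patterns, whereas the finer analysis in [8] gives tables that grow linearly in this number. Our proof also does not answer the question, raised in [8], whether the delay can be made polynomial in the size of the database alone.
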